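# ON THE OPTIMAL RATE OF STATIONARY EXTRAPOLATION METHODS FOR ALTERNATING MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the two-block alternating minimization method can be accelerated by extrapolating its iterates, with no access to gradients. The objective is smooth and strongly convex with condition number $\kappa$, and the block subproblems have condition number at most a fixed $c$. For quadratic objectives, and also when $c=1$, order $\sqrt\kappa\log\kappa$ cycles suffice to halve the error. Let $c>1$ and $\theta=\arcsin\frac{c-1}{c+1}$. We introduce a method with momentum of fractional order that needs $\kappa^{2\pi/(3\pi-2\theta)+o(1)}$ cycles. We prove that this exponent is optimal among all stationary linear extrapolation methods, with finite or infinite memory, when the guarantee must hold in every dimension and for every bounded initial memory. In particular, no such method attains an exponent of $2/3$ or less for any $c>1$. We also show that in high dimension every adaptive or randomized method based on block minimizations and function values needs order $\kappa^{\pi/(2\pi-2\theta)}\log(1/\epsilon)$ block minimizations to reach a small relative accuracy $\epsilon$. This holds even if the Hessian stays within a factor $c$ of a constant matrix.

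**Key words.** alternating minimization, extrapolation, over-relaxation, rate of convergence, lower complexity bounds, convex optimization

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

The alternating minimization method minimizes a function $f(y,z)$ by solving exactly for $y$ and for $z$ in turn. Beck and Tetruashvili [4] established global rates for it on smooth convex problems, and showed that these rates depend only on the smaller of the two block Lipschitz constants. If this constant is $L$ and $f$ is $\sigma$-strongly convex, their estimate gives a constant-factor reduction of the optimality gap every $O(\kappa)$ cycles, where $\kappa=L/\sigma$. Beck [3] treated composite problems. Kamri et al. [12] found numerically that the sublinear bound of [4] appears to be asymptotically tight.

There are two ways to accelerate the method. The first embeds block steps in an optimal gradient scheme. This was done for block gradient steps in [4, section 4], and for exact minimization by Diakonikolas and Orecchia [6], Guminov et al. [11] and Tupitsa et al. [22]. These methods need gradients as well as the block solvers.

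The second way, which is our subject, calls only the block solvers and extrapolates their outputs. Over-relaxation, momentum and Anderson acceleration are of this type. For quadratic functions it has been known since Young [23] that extrapolation replaces $\kappa$ by $\sqrt\kappa$. Chambolle and Pock [5] obtained full acceleration for certain nonquadratic problems with a quadratic coupling term.

For general objectives the known results point to obstacles. Goujaud, Taylor and Dieuleveut [10] proved that the heavy-ball method is not accelerated on smooth strongly convex functions. Quartz, Liu and De Sterck [19] showed that windowed Anderson acceleration can diverge on well-conditioned problems. Knyazev and Lashuk [13] showed that a variable preconditioner can slow conjugate gradients down to steepest descent. A cycle of alternating minimization is a gradient step with a *constant* relative error, whereas accelerated guarantees such as those in [14] need a relative error that is small in terms of the condition number or the horizon.

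In this paper we determine the best exponent of $\kappa$ that stationary linear extrapolation can achieve. It depends on a parameter that is absent from [4], namely a bound $c$ on the condition numbers of the block subproblems. Set

$$
\alpha=\frac{c-1}{c+1},\qquad \theta=\arcsin\alpha,\qquad \nu(c)=\frac{2\pi}{3\pi-2\theta},\qquad \nu_0(c)=\frac{\pi}{2\pi-2\theta}. \tag{1.1}
$$

For example, $\nu(3)=3/4$ and $\nu_0(3)=3/5$.

Section 2 describes the class of strongly convex problems and the methods. In section 3 we present a fractional extrapolation method that attains every exponent above $\nu(c)$. In the spirit of [4], its analysis needs smoothness and conditioning of one block only. In section 4 we prove that for $c>1$ no stationary method, started from an arbitrary bounded memory, attains a dimension-free exponent below $\nu(c)$. Thus the exponent $1/2$ is available at $c=1$, while the optimal exponent exceeds $2/3$ for every $c>1$. Section 5 deals with arbitrary methods that use block minimizations and function values in high dimension. For these we prove the lower bound $\nu_0(c)>1/2$, on functions that are within a factor $c$ of being quadratic.

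All norms are Euclidean, and $\|x\|_H^2=\langle Hx,x\rangle$. Complex spaces are regarded as real spaces with the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The unit circle is $\mathbb T$, and $\int_{\mathbb T}$ is the mean over it. We write $\operatorname{Log}$ and $\arg$ for the principal branches.

## 2. Problem formulation and basic setting

Consider the problem of minimizing a differentiable function $f(y,z)$ over $\mathbb R^{n_1}\times\mathbb R^{n_2}$. Given $\kappa\ge2$ and $c\ge1$, we write $f\in\mathcal F(\kappa,c)$ if the following hold for some $L>0$:

- **(A)** $f$ is $(L/\kappa)$-strongly convex.
- **(B)** Each function $f(\cdot,z)$ is $(L/c)$-strongly convex and has an $L$-Lipschitz gradient.
- **(C)** The same is true of each function $f(y,\cdot)$.

The dimensions are arbitrary. The minimizer is $x^*=(y^*,z^*)$, the optimal value is $f^*$, and the block solvers are

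$$
Y(z)=\operatorname*{argmin}_y f(y,z),\qquad Z(y)=\operatorname*{argmin}_z f(y,z).
$$

> **A stationary extrapolation method.**
>
> **Input:** absolutely summable real sequences $(u_j)_{j\ge1}$ and $(v_j)_{j\ge0}$, each with sum 1.
>
> **Initialization:** a bounded memory $(\hat y_j,\hat z_j)_{j<0}$.
>
> **General step ($k=0,1,\dots$):**
> $$y_k=\sum_{j\ge1}u_j\hat y_{k-j},\qquad \hat z_k=Z(y_k),\qquad z_k=\sum_{j\ge0}v_j\hat z_{k-j},\qquad \hat y_k=Y(z_k).$$

The coefficients may depend on $\kappa$ and $c$. Alternating minimization is the case $u_1=v_0=1$. Successive over-relaxation with $0<\omega<2$ is $u_{j+1}=v_j=\omega(1-\omega)^j$. Nesterov's constant momentum is $u_1=1+\beta$, $u_2=-\beta$, $v_0=1$.

The *halving time* of a method on $\mathcal F(\kappa,c)$ is the least $N\ge1$, possibly infinite, with the following property. For every $f\in\mathcal F(\kappa,c)$, every $R>0$ and every memory with $\|\hat y_j-y^*\|\le R$ and $\|\hat z_j-z^*\|\le R$,

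$$
\|(y_k,z_k)-x^*\|\le R/2\quad\text{for all }k\ge N.
$$

Allowing an arbitrary initial state is customary for methods with memory [10, 15].

Multiplying $f$ by a positive constant does not change $Y$ or $Z$. We may therefore normalize $L=1+\alpha$, so that $L/c=1-\alpha$. Define

$$
\psi(y)=\min_z f(y,z)-f^*,\qquad g(y)=\nabla_yf(y,Z(y)),\qquad d(y)=y-Y(Z(y)),
$$

and $D_\psi(y,y')=\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle$.

**LEMMA 2.1.** *Suppose that* (A) *and* (B) *hold with $L=1+\alpha$. Then $\psi$ is convex, $\nabla\psi=g$, and*

$$
D_\psi(y,y')\ge\tfrac14\|g(y)-g(y')\|^2,\qquad \psi(y)\le\tfrac\kappa2\|g(y)\|^2, \tag{2.1}
$$

$$
\|(y,Z(y))-x^*\|\le\kappa\|g(y)\|,\qquad \|g(y)-d(y)\|\le\alpha\|d(y)\|. \tag{2.2}
$$

*Proof.* Since $\nabla f(y,Z(y))=(g(y),0)$, the vector $g(y)$ is a subgradient of the convex function $\psi$ at $y$. The descent lemma for $f(\cdot,Z(y))$ gives

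$$
\psi(y')\le\psi(y)+\langle g(y),y'-y\rangle+\tfrac L2\|y'-y\|^2 .
$$

Hence $\nabla\psi=g$ is $L$-Lipschitz. As $L\le2$, the first inequality follows [18, Theorem 2.1.5]. The next two hold because $f$ is $(1/\kappa)$-strongly convex. By (B), the map $y'\mapsto\nabla_yf(y',Z(y))-y'$ is $\alpha$-Lipschitz. Comparing its values at $y$ and $Y(Z(y))$ gives the last inequality. ∎

*Remark* 2.1. If $c=1$, then $d=g$ and a cycle is an exact gradient step on $\psi$. Nesterov's constant momentum [18] then has halving time $O(\sqrt\kappa\log\kappa)$.

Our hard functions are obtained from the following known theorem. See [21] for finite families, and [1] for arbitrary families in Hilbert space. The form below follows by subtracting $\frac12\|x\|_{H_-}^2$ and changing the inner product.

**LEMMA 2.2** (convex interpolation). *Let $H_\pm=H\pm\Sigma$ be bounded self-adjoint operators on a real Hilbert space, with $\Sigma$ positive and invertible. Let $(x_i,p_i,f_i)$ be a family of triples. Suppose that for all $i,j$, with $\Delta x=x_i-x_j$ and $\Delta p=p_i-p_j$, the number $D_{ij}=f_i-f_j-\langle p_j,\Delta x\rangle$ is at least*

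$$
\tfrac12\|\Delta x\|_{H_-}^2+\tfrac14\|\Delta p-H_-\Delta x\|_{\Sigma^{-1}}^2
=\tfrac12\langle\Delta p,\Delta x\rangle+\tfrac14\|\Delta p-H\Delta x\|^2_{\Sigma^{-1}}-\tfrac14\|\Delta x\|_\Sigma^2 . \tag{2.3}
$$

*Then there is a differentiable $f$ with $f(x_i)=f_i$ and $\nabla f(x_i)=p_i$, such that $f-\frac12\|\cdot\|_{H_-}^2$ and $\frac12\|\cdot\|_{H_+}^2-f$ are convex.*

## 3. Convergence analysis of the fractional extrapolation method

Ordinary momentum weights past residuals geometrically. The following method weights them by a power law with a geometric cutoff.

> **The fractional extrapolation method.**
>
> **Input:** $\kappa$, $c$, and an order $\gamma$ with $0<\gamma<\frac12-\frac\theta\pi$. Set
> $$\mu=\cos(\pi\gamma)-\alpha,\qquad \eta=\frac\mu4,\qquad \delta=\Big(\frac{\mu^2}{80\kappa}\Big)^{1/(1+\gamma)},\qquad q=1-\delta,$$
> and $b_0=1$, $\ b_{j+1}=q\,\frac{j+\gamma}{j+1}\,b_j$.
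>
> **Initialization:** $y_0\in\mathbb R^{n_1}$.
>
> **General step ($k=0,1,\dots$):**
> $$z_k=Z(y_k),\qquad d_k=y_k-Y(z_k),\qquad y_{k+1}=y_k-\eta\sum_{j=0}^k b_{k-j}d_j .$$

The restriction on $\gamma$ ensures that $0<\mu\le1$, and hence $q\ge\frac12$. The numbers $b_j$ are the Taylor coefficients of $B(\zeta)=(1-q\zeta)^{-\gamma}$, and $0\le b_j\le q^j$.

In the next two lemmas we assume (A) and (B), with $L=1+\alpha$ and $y^*=0$. Given $y_0,y_1,\dots$, we put $y_j=0$ for $j<0$, and write $g_j=g(y_j)$ and $d_j=d(y_j)$. The first lemma is an inequality of the Zames–Falb type [24, 15].

**LEMMA 3.1.** *Write $(1-q\zeta)^\gamma=1-\sum_{m\ge1}a_m\zeta^m$ and $e_k=g_k-\sum_{m\ge1}a_mg_{k-m}$. For every sequence $(y_k)$ and every $T\ge0$,*

$$
\sum_{k=0}^Tq^{-k}\langle e_k,y_k-y_{k-1}\rangle\ \ge\ \sum_{k=0}^Tq^{-k}\Big(\tfrac14\|g_k-g_{k-1}\|^2-\tfrac\kappa2\,\delta^{1+\gamma}\|g_{k-1}\|^2\Big). \tag{3.1}
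$$

*Proof.* The binomial series gives $0\le a_{m+1}\le qa_m$ and $\sum a_m=1-\delta^\gamma$. Thus

$$
e_k=\sum_m a_m(g_k-g_{k-m})+\delta^\gamma(g_k-g(0)).
$$

For every point $y$ we have the identity

$$
\langle g_k-g(y),y_k-y_{k-1}\rangle=D_\psi(y_k,y)-D_\psi(y_{k-1},y)+D_\psi(y_{k-1},y_k).
$$

Define $V_k=\sum_ma_mD_\psi(y_k,y_{k-m})+\delta^\gamma\psi(y_k)\ge0$. Average the identity over $y=y_{k-m}$ with weights $a_m$, and $y=0$ with weight $\delta^\gamma$. Since $a_{m+1}\le qa_m$, we obtain

$$
\langle e_k,y_k-y_{k-1}\rangle\ge V_k-qV_{k-1}-\delta^{1+\gamma}\psi(y_{k-1})+D_\psi(y_{k-1},y_k).
$$

Multiply by $q^{-k}$, sum, and use $V_{-1}=0$ and (2.1). ∎

The second lemma bounds the response of the method to a forcing term.

**LEMMA 3.2.** *If*

$$
y_k-y_{k-1}=-\eta\sum_{j=0}^{k-1}b_{k-1-j}d_j+w_k,\qquad k=0,1,\dots, \tag{3.2}
$$

*then for every $T\ge0$,*

$$
\sum_{k=0}^Tq^{-k}\|g_k\|^2\le\Big(\frac{160}{\mu^2}\Big)^2\sum_{k=0}^Tq^{-k}\|w_k\|^2 .
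$$

*Proof.* Let $\rho=\sqrt q$. Define four elements of $\ell_2(\mathbb Z;\mathbb R^{n_1})$, which vanish outside $0\le k\le T$, by

$$
\bar g_k=\rho^{-k}g_k,\qquad g'_k=\rho^{-k}g_{k-1},\qquad d'_k=\rho^{-k}d_{k-1},\qquad \bar w_k=\rho^{-k}w_k .
$$

Put $E=\|\bar g-g'\|$. We have $\|g'\|^2\le2\|\bar g\|^2$, and $\|g'-d'\|\le\alpha\|d'\|$ by (2.2).

Let $P$ be the convolution operator with symbol $(1-\rho\zeta)^\gamma$. Both $P$ and $P^{-1}$ are causal, and $\|P\|\le2$. Let $\Pi$ be the projection onto the indices $k\le T$, and set $\xi=P^*\Pi P^{-1}d'$. By (3.2), the left side of (3.1) equals $-\eta\langle\bar g,\xi\rangle+\langle P\bar g,\bar w\rangle$. Hence

$$
\eta\langle\bar g,\xi\rangle+\tfrac14E^2\le\tfrac{\mu^2}{80}\|\bar g\|^2+2\|\bar g\|\|\bar w\|. \tag{3.3}
$$

Causality gives $\Pi\xi=\xi$ and $d'=\Pi P(P^*)^{-1}\xi$. The symbol of $P(P^*)^{-1}$ has modulus one, and its argument $2\gamma\arg(1-\rho\zeta)$ lies in $(-\pi\gamma,\pi\gamma)$. By Parseval's identity,

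$$
\|d'\|\le\|\xi\|,\qquad \langle d',\xi\rangle\ge\cos(\pi\gamma)\|\xi\|^2 .
$$

Consequently $\langle\bar g,\xi\rangle\ge\mu\|\xi\|^2-E\|\xi\|$ and $\|\bar g\|\le2\|\xi\|+E$. Since $\eta=\mu/4$, the left side of (3.3) is at least

$$
\tfrac14\big(\mu^2\|\xi\|^2-\mu E\|\xi\|+E^2\big)\ge\tfrac{\mu^2}8\big(\|\xi\|^2+E^2\big)\ge\tfrac{\mu^2}{40}\|\bar g\|^2 .
$$

Therefore $\|\bar g\|\le160\mu^{-2}\|\bar w\|$. ∎

**THEOREM 3.3** (accelerated rate of convergence). *Let $f$ satisfy* (A) *and* (B)*, and let $0<\gamma<\frac12-\frac\theta\pi$. The fractional extrapolation method satisfies*

$$
\|(y_k,z_k)-x^*\|\le\frac{160\kappa}{\mu^2}\left(1-\Big(\frac{\mu^2}{80\kappa}\Big)^{\frac1{1+\gamma}}\right)^{k/2}\|y_0-y^*\|,\qquad k=0,1,\dots. \tag{3.4}
$$

*It is a stationary extrapolation method started from a constant memory. For fixed $c$ and $\gamma$, the halving time of this stationary method on $\mathcal F(\kappa,c)$ is $O(\kappa^{1/(1+\gamma)}\log\kappa)$.*

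*Proof.* Normalize $L=1+\alpha$ and $y^*=0$. The method is (3.2) with $w_0=y_0$ and $w_k=0$ for $k\ge1$. So (3.4) follows from Lemma 3.2 and (2.2).

For the second part we identify sequences with their generating series. Then (3.2) reads $(1-\zeta)y=-\eta\zeta Bd+w$. Take $v=(1,0,0,\dots)$, and define $U=\sum_{j\ge1} u_j\zeta^j$ by

$$
(1-\zeta+\eta\zeta B)\,U=\eta\zeta B. \tag{3.5}
$$

This is (3.2) with $w=\eta\zeta B$ for the function $\frac12(y^2+z^2)$, for which $d(y)=g(y)=y$. Lemma 3.2 gives $|u_j|\le160\mu^{-2}\delta^{-1/2}q^{j/2}$. Hence $(u_j)$ is absolutely summable, and (3.5) at $\zeta=1$ shows that its sum is 1.

The stationary method with these coefficients satisfies $y=U(y-d)+h$, where $h_k=\sum_{j>k}u_j\hat y_{k-j}$. By (3.5), this is (3.2) with $w=(1-\zeta+\eta\zeta B)h$. The constant memory $\hat y_j=y_0$ gives $h=(1-U)y_0/(1-\zeta)$ and $w=y_0$, which is the method above.

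A memory bounded by $R$ gives $\|h_k\|\le\kappa^{O(1)}q^{k/2}R$. Since $b_j\le q^j$, a bound of the same form holds for $\|w_k\|$. Lemma 3.2 and (2.2) then yield

$$
\|(y_k,z_k)-x^*\|\le\kappa^{O(1)}\sqrt{k+1}\,q^{k/2}R .
$$

So the halving time is $O(\delta^{-1}\log\kappa)$. ∎

As $\gamma$ increases to $\frac12-\frac\theta\pi$, the exponent $1/(1+\gamma)$ decreases to $\nu(c)$.

## 4. Optimality among stationary methods

The proof of the lower bound has three steps.

1. We show that certain rotating orbits can be produced by the block solvers of a function in our class.
2. A convergent method has no such orbit, and separation turns this fact into an inequality on the unit circle.
3. An identity for random walks converts that inequality into a bound on the halving time.

Cycles obtained by interpolation were used against particular gradient methods in [9, 10]. The separation step is in the tradition of [16].

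Throughout this section we fix $c>1$ and $\theta_0\in(0,\theta)$, and put

$$
\alpha_0=\sin\theta_0,\qquad \chi=\frac\pi2-\theta_0,\qquad \varepsilon=\frac{36}\kappa .
$$

### 4.1. Orbits and multipliers

**LEMMA 4.1.** *There is $\Lambda\ge1$, depending only on $c$ and $\theta_0$, such that the following holds for all large $\kappa$. Let $\Omega$ be an orthogonal operator on a real Hilbert space $\mathcal H$. Let $z,g,d\in\mathcal H$, and put $(z_t,g_t,d_t)=(\Omega^tz,\Omega^tg,\Omega^td)$ for $t\in\mathbb Z$. Suppose that*

$$
\begin{aligned}
\|g-d\|&\le\alpha_0\|d\|,\\
\tfrac12\langle g,z\rangle&\ge\varepsilon\|z\|^2+\Lambda(\|g\|^2+\|d\|^2),\\
\langle g,z-z_t\rangle&\ge\varepsilon\|z-z_t\|^2+\Lambda(\|g-g_t\|^2+\|d-d_t\|^2)\quad(t\in\mathbb Z).
\end{aligned} \tag{4.1}
$$

*Then some function $f$ on $\mathcal H\times\mathcal H$ satisfies* (A)–(C) *and has $x^*=0$, $\,Z(y)=y$ for all $y$, and $Y(z_t)=z_t-d_t$ for all $t$.*

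*Proof.* Let $\alpha_1=(\alpha_0+\alpha)/2$ and $\ell=(\alpha-\alpha_1)/2$. Since $\alpha_0<\alpha_1$, there is $C_0\ge1/(4\alpha_1)$ such that

$$
\tfrac12ab+\frac{(\alpha_0a+b)^2-\alpha_1^2a^2}{4\alpha_1}\le C_0b^2\qquad\text{for all }a,b\ge0. \tag{4.2}
$$

Set $\Lambda=8(C_0+1/\ell)$. Take $\kappa$ so large that $\Lambda\varepsilon\le\frac12$ and $\varepsilon/6\le\min\{\ell,1-\alpha_1\}$.

We first apply Lemma 2.2, with $H_-=\varepsilon I$ and $H_+=(\varepsilon+1/\Lambda)I$, to the triples $(0,0,0)$ and $(z_t,g_t,\frac12\langle g,z\rangle)$. The quantity (2.3) is at most $\varepsilon\|\Delta z\|^2+\Lambda\|\Delta g\|^2$, so (4.1) gives the hypothesis. The resulting function $\psi$ is $\varepsilon$-strongly convex and has a $(2/\Lambda)$-Lipschitz gradient. Hence

$$
D_\psi(w,w')\ge\tfrac\varepsilon4\|w-w'\|^2+\tfrac\Lambda8\|\nabla\psi(w)-\nabla\psi(w')\|^2 . \tag{4.3}
$$

Next we apply Lemma 2.2 in the variables $(z,v)$, where $v=z-y$, with

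$$
H_-=\operatorname{diag}(\varepsilon/6,\ 1-\alpha_1),\qquad H_+=\operatorname{diag}(\varepsilon/6+\ell,\ 1+\alpha_1).
$$

The data consist of two families.

| point | gradient | value |
|---|---|---|
| $(w,0)$, $\ w\in\mathcal H$ | $(\nabla\psi(w),-\nabla\psi(w))$ | $\psi(w)$ |
| $(z_t,d_t)$, $\ t\in\mathbb Z$ | $(g_t,0)$ | $\psi(z_t)-\frac12\langle g,d\rangle$ |

For a pair of data points, let $(\Delta g,\Delta p)$ be the difference of the gradients. The quantity (2.3) splits as $R_z+R_v$, where

$$
R_z\le\tfrac\varepsilon4\|\Delta z\|^2+\tfrac1\ell\|\Delta g\|^2,\qquad
R_v=\tfrac12\langle\Delta p,\Delta v\rangle+\frac{\|\Delta p-\Delta v\|^2-\alpha_1^2\|\Delta v\|^2}{4\alpha_1}.
$$

Within the first family $R_v\le C_0\|\Delta g\|^2$, and (4.3) suffices. Within the second family $R_v\le C_0\|\Delta d\|^2$, and (4.1) suffices.

For a mixed pair, let $e=\nabla\psi(w)-g_t$. The two values of $D_{ij}$ are

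$$
D_\psi(z_t,w)+\tfrac12\langle g,d\rangle+\langle e,d_t\rangle\qquad\text{and}\qquad D_\psi(w,z_t)+\tfrac12\langle g,d\rangle,
$$

while

$$
R_v=\tfrac12\langle g,d\rangle+\tfrac12\langle e,d_t\rangle+\frac{\|g_t-d_t+e\|^2-\alpha_1^2\|d\|^2}{4\alpha_1}.
$$

By (4.2), in both cases $D_{ij}-R_v\ge D_\psi-C_0\|e\|^2$. By (4.3), this is at least $R_z$.

Let $\Phi$ be the interpolant, and put $f(y,z)=\Phi(z,z-y)$. In each block, the curvature of $f$ lies between $1-\alpha_1$ and $1+\alpha_1+2\ell=1+\alpha$. Since $\|z\|^2+\|z-y\|^2\ge\frac13(\|y\|^2+\|z\|^2)$, the function $f$ is strongly convex with parameter $\varepsilon/18=2/\kappa$. So (A)–(C) hold with $L=1+\alpha$. Finally, the data give $\nabla_zf(w,w)=0$, $\nabla_yf(z_t-d_t,z_t)=0$ and $\nabla f(0,0)=0$. ∎

With a stationary method we associate the functions

$$
U(\zeta)=\sum_ju_j\zeta^j,\qquad F(\zeta)=U(\zeta)\sum_jv_j\zeta^j,\qquad G=\frac F{1-F}.
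$$

The function $F$ is continuous on the closed unit disc and analytic inside, with $F(0)=0$ and $F(1)=1$. In particular, $F\ne1$ almost everywhere on $\mathbb T$.

A *multiplier* is a finite sum $M(\zeta)=m_\infty+\sum_{t\in\mathbb Z}m_t(1-\zeta^t)$ with nonnegative coefficients. Note that $\operatorname{Re}M\ge0$ on $\mathbb T$.

**LEMMA 4.2.** *Let $\kappa$ be large, and suppose that a stationary method has a finite halving time $N$ on $\mathcal F(\kappa,c)$.*

(a) *For $1+1/\alpha\le K\le1/\varepsilon$, the function $K(1-F)+F$ has no zero in the closed unit disc.*

(b) *There are a multiplier $M$ and a number $\lambda\ge0$ such that, at every $\zeta\in\mathbb T$ with $F(\zeta)\neq1$ and for every $g\in\mathbb C$,*

$$
\operatorname{Re}(MG\bar g)+2|M|\big(\varepsilon|G|^2+\Lambda+\Lambda|g|^2\big)>\lambda\big(\alpha_0^2-|g-1|^2\big). \tag{4.4}
$$

*Proof.* (a) The quadratic function

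$$
f_K(y,z)=\tfrac12\|y-z\|^2+\frac{\|y\|^2}{2(K-1)} \tag{4.5}
$$

belongs to $\mathcal F(\kappa,c)$. It has $Z(y)=y$ and $Y(z)=(1-1/K)z$. If $\zeta_0$ is a zero, then $\zeta_0\ne0$, and

$$
z_k=\zeta_0^{-k},\qquad \hat y_k=(1-1/K)z_k,\qquad y_k=\hat z_k=U(\zeta_0)\hat y_k\qquad(k\in\mathbb Z)
$$

is an orbit of the method in $\mathbb C\times\mathbb C$. Its memory is bounded by $R=\max\{|y_0|,|z_0|\}$, and $\|(y_k,z_k)\|\ge R$ for all $k\ge0$. This contradicts $N<\infty$.

(b) On the compact set $X=\{(\zeta,s,g)\in\mathbb T\times\mathbb C^2:|s|^2+|g|^2=1\}$, define the functions $z=F(\zeta)s$, $\,d=z-s$, and

$$
Q_0=\alpha_0^2|d|^2-|g-d|^2,\qquad Q=z\bar g-2\varepsilon|z|^2-2\Lambda(|g|^2+|d|^2).
$$

We claim that no probability measure on $X$ gives nonnegative integrals to all of

$$
Q_0,\qquad \operatorname{Re}Q,\qquad \operatorname{Re}[(1-\zeta^t)Q]\quad(t\in\mathbb Z). \tag{4.6}
$$

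Suppose that such a measure exists. Let $\mathcal H$ be its complex $L^2$ space, and let $\Omega$ be multiplication by $\zeta^{-1}$. Since $|1-\zeta^t|^2=2\operatorname{Re}(1-\zeta^t)$, the vectors $z,g,d$ satisfy (4.1). For the function of Lemma 4.1, the method has the orbit

$$
\hat y_t=\Omega^ts,\qquad y_t=\hat z_t=\Omega^t(Us),\qquad z_t=\Omega^tz\qquad(t\in\mathbb Z).
$$

The second inequality in (4.1) gives $\|d\|\le\|z\|/4$. It also gives $z\ne0$, since otherwise $g=d=s=0$. Hence the memory is bounded by $R=\frac54\max\{\|Us\|,\|z\|\}>0$, whereas $\|(y_N,z_N)\|\ge\frac45R$.

Let $\mathcal E$ be the real span of $y_t,z_t,\hat y_t$ for $0\le t\le N$. Restrict $f$ to $\mathcal E\times\mathcal E$ and project the memory onto $\mathcal E$. The iterates up to time $N$ are unchanged. This finite-dimensional example contradicts the definition of $N$, and the claim follows.

By weak-* compactness, the claim remains true for some finite subfamily of (4.6). The image of $X$ under that subfamily therefore has a compact convex hull that misses the nonnegative orthant. Strict separation gives $\lambda\ge0$ and a multiplier $M$ such that $\lambda Q_0+\operatorname{Re}(MQ)<0$ on $X$. By homogeneity, this holds for all $(s,g)\ne0$. Choose $s$ so that $d=1$. Then $z=-G$, and (4.4) follows. ∎

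### 4.2. The lower bound

For $0<r<1$ and a bounded function $h$ on $\mathbb T$ with Fourier coefficients $h_j$, define

$$
J_r(h)=\operatorname{Re}\sum_{j\ge1}h_jr^j=\operatorname{Re}\int_{\mathbb T}h\,k_r,\qquad k_r(\zeta)=\frac{r\bar\zeta}{1-r\bar\zeta}.
$$

The function $1+2\operatorname{Re}k_r$ is the Poisson kernel, and $\operatorname{Im}k_r$ can be integrated explicitly. This gives

$$
\int_{\mathbb T}|\operatorname{Re}k_r|\le1,\qquad \int_{\mathbb T}|\operatorname{Im}k_r|=\frac1\pi\log\frac{1+r}{1-r}. \tag{4.7}
$$

**LEMMA 4.3.** *If $M$ is a multiplier and $0<K<K'$, then $\frac{1+K'M}{1+KM}$ has positive real part on $\mathbb T$, and*

$$
J_r\Big(\operatorname{Log}\frac{1+K'M}{1+KM}\Big)\ge\log(1-r).
$$

*Proof.* A geometric series shows that $(1+KM)^{-1}$ has nonnegative Fourier coefficients whose sum is at most 1. Therefore

$$
\frac K{K'}\cdot\frac{1+K'M}{1+KM}=1-\frac{1-K/K'}{1+KM}=1-s\,\mathbb E\,\zeta^{S_1}
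$$

for some $s\in(0,1)$ and some integer-valued random walk $(S_n)$ with $S_0=0$. This proves the first assertion.

Let $\tau$ be the first time at which $S_n>0$. The Spitzer–Baxter identity [8, section XVIII.3] states that

$$
\sum_{n\ge1}\frac{s^n}n\,\mathbb E\big[r^{S_n};S_n>0\big]=-\log\Big(1-\mathbb E\big[s^\tau r^{S_\tau};\tau<\infty\big]\Big).
$$

The left side equals $-J_r(\operatorname{Log}(1-s\,\mathbb E\zeta^{S_1}))$. The right side is at most $-\log(1-r)$, because $S_\tau\ge1$. Since $J_r$ vanishes on constants, the result follows. ∎

**THEOREM 4.4** (lower bound for stationary methods). *Let $c>1$ and $\nu'<\nu(c)$. For all sufficiently large $\kappa$, every stationary extrapolation method has halving time at least $\kappa^{\nu'}$ on $\mathcal F(\kappa,c)$.*

*Proof.* Suppose that the halving time $N$ is finite, and take $M$ and $\lambda$ from Lemma 4.2. We ignore the null set where $F=1$, and write $x=|G|$. Let $A$ be a large integer, and let $\kappa$ be large in terms of $A$. The constants in $O(\cdot)$ and $\asymp$ depend only on $c$ and $\theta_0$.

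*Step 1: the modulus and the argument of $MG$.* Suppose that $x\ge32\Lambda$, and put $t=1+8\varepsilon x$. For $\varepsilon\le1/(256\Lambda)$ we have $2\varepsilon x^2\le xt/4$ and $2\Lambda(1+t^2)\le xt/4$. In (4.4), choose $g$ with $|g|=t$ and $\operatorname{Re}(MG\bar g)=-|M|xt$. This gives $|M|xt/2<4\lambda t^2$.

There are points with $x\ge32\Lambda$ near $\zeta=1$, so $\lambda>0$. We rescale to $\lambda=1$. Using also $g=1$ in (4.4), we obtain

$$
|M|<8\Big(\frac1x+8\varepsilon\Big)\ \text{ if }x\ge32\Lambda,\qquad |M|>\frac{\alpha_0^2}{x+2\varepsilon x^2+4\Lambda}\ \text{ for all }x. \tag{4.8}
$$

Now let $A^2\le x\le1/(\varepsilon A^2)$. Then (4.8) gives $|MG|\asymp1$. The two points $g=\cos\theta_0\,e^{\pm i\theta_0}$ satisfy $|g-1|=\alpha_0$. Substituting them in (4.4) gives

$$
\cos\big(|\arg(MG)|+\theta_0\big)\ge-O(A^{-2}).
$$

Since $0<\theta_0<\pi/2$ and $\operatorname{Re}M\ge0$, it follows that in this range of $x$

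$$
|MG|\asymp1,\qquad |\arg(MG)|\le\chi+O(A^{-2}),\qquad |\arg G|\le\pi-\theta_0/2 . \tag{4.9}
$$

*Step 2: a function that is controlled on the whole circle.* For $j\in\{1,\dots,A\}$, let $K=A^{3j}$ and $K'=1/(\varepsilon K)$. Define

$$
W=\frac{G+K}{G+K'}=\frac{K(1-F)+F}{K'(1-F)+F},\qquad h=\operatorname{Log}\frac{1+K'M}{1+KM}+\operatorname{Log}W .
$$

By Lemma 4.2(a), applied to all parameters in $[K,K']$, the function $W$ is finite and avoids $(-\infty,0]$ on the closed disc. So $\operatorname{Log}W$ is analytic in the disc and continuous up to the boundary, and $|\operatorname{Im}h|<3\pi/2$.

Let $\mathcal T_j\subset\mathbb T$ be the set where $x\in[K/A,KA]\cup[K'/A,K'A]$. For large $\kappa$, the sets $\mathcal T_1,\dots,\mathcal T_A$ are disjoint. There are four cases.

- If $x<K/A$, then $1/(K|M|)=O(1/A)$ by (4.8), so $e^h=1+O(1/A)$.
- If $x>K'A$, then $K'|M|=O(1/A)$ by (4.8), so $e^h=1+O(1/A)$.
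- If $KA<x<K'/A$, then (4.9) gives $e^h=MG\,(1+O(1/A))$.
- On $\mathcal T_j$, (4.9) gives $|G+K|\asymp x+K$ and $|1+KM|\asymp1+K/x$. The same holds with $K'$ in place of $K$. Hence $|e^h|\asymp1$.

In the first three cases $e^h$ lies in the right half-plane, so $\operatorname{Im}h=\arg e^h$. We conclude that

$$
\operatorname{Re}h=O(1)\ \text{ on }\mathbb T,\qquad |\operatorname{Im}h|\le\chi+O(1/A)\ \text{ outside }\mathcal T_j. \tag{4.10}
$$

*Step 3: use of the halving time.* Let $S=K'/(G+K')$. By (4.9) when $K'/A\le x\le K'A$, and trivially otherwise, we have $|S|\le C_1$ on $\mathbb T$. Here $C_1\ge1$ depends only on $\theta_0$. By Lemma 4.2(a), $S$ is analytic in the disc and continuous up to the boundary.

Run the method on the scalar function $f_{K'}$ of (4.5), with memory $\hat y_k=\hat z_k=1$ for $k<0$. The generating series $z(\zeta)$ of the iterates $z_k$ satisfies

$$
z=\frac{1-F}{1-\zeta}+\Big(1-\frac1{K'}\Big)Fz,\qquad\text{that is,}\qquad z=\frac S{1-\zeta}.
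$$

Convolution with $S$ is causal and has norm at most $C_1$ on $\ell_2$. Hence $\sum_{k<N}|z_k|^2\le C_1^2N$. Moreover, $|z_k|\le\frac12$ for $k\ge N$. With $r=1-1/(4C_1N)$ we get

$$
|S(r)|\le(1-r)C_1N+\tfrac12=\tfrac34 .
$$

Since $|1-W|\le|S|$, it follows that $|W(r)|\ge\frac14$ for every $j$.

*Step 4: conclusion.* Choose $j$ so that $\mathcal T_j$ carries at most the fraction $1/A$ of $\int_{\mathbb T}|\operatorname{Im}k_r|$. By (4.7) and (4.10),

$$
J_r(h)\le O(1)+\Big(\frac\chi\pi+O(1/A)\Big)\log\frac2{1-r}.
$$

On the other hand, $J_r(\operatorname{Log}W)=\log|W(r)/W(0)|$, and $W(0)=K/K'\le\varepsilon A^{6A}$. Together with Lemma 4.3, this gives

$$
J_r(h)\ge\log(1-r)+\log\frac1{4\varepsilon A^{6A}} .
$$

Comparing the two bounds, we find a constant $C=C(c,\theta_0,A)$ such that

$$
\kappa\le C\,N^{\,1+\chi/\pi+O(1/A)} .
$$

Here $1+\chi/\pi=\frac32-\frac{\theta_0}\pi$, which tends to $1/\nu(c)$ as $\theta_0\to\theta$. Taking $\theta_0$ close to $\theta$, and then $A$ large, proves the theorem. ∎

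Theorems 3.3 and 4.4 together give the main result.

**COROLLARY 4.5** (the optimal exponent). *Let $N^*(\kappa,c)$ be the least halving time of a stationary extrapolation method on $\mathcal F(\kappa,c)$. For every $c>1$,*

$$
\lim_{\kappa\to\infty}\frac{\log N^*(\kappa,c)}{\log\kappa}=\frac{2\pi}{3\pi-2\arcsin\frac{c-1}{c+1}} .
$$

*Remark* 4.1. The limit tends to $2/3$ as $c\downarrow1$, although $N^*(\kappa,1)=O(\sqrt\kappa\log\kappa)$ by Remark 2.1. As $c\to\infty$ it tends to 1, the exponent of the estimate in [4].

## 5. Adaptive and randomized methods

We now consider methods that may evaluate $Y$, $Z$ and $f$ at arbitrary points, use random numbers, and perform any computation. This covers Anderson acceleration, restarts and derivative-free line searches.

Call $f$ *$c$-quadratic* if $f-\frac12\|\cdot\|_{H_0}^2$ and $\frac c2\|\cdot\|^2_{H_0}-f$ are convex for some positive definite matrix $H_0$. For a convex quadratic function, the linear part of $Y\circ Z$ has real spectrum. The next lemma shows that a $c$-quadratic function can have linear block solvers with nonreal spectrum.

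**LEMMA 5.1.** *Let $c>1$. Let $\lambda$ be a diagonal operator on $\mathbb C^n$ whose entries $a_j+ie_j$ satisfy*

$$
\frac c{2\kappa}\le a_j\le\frac14,\qquad e_j^2\Big(1+\frac{8a_j}{\cos^2\theta}\Big)\le a_j^2\tan^2\theta . \tag{5.1}
$$

*Then there is a $c$-quadratic $f\in\mathcal F(\kappa,c)$ on $\mathbb C^n\times\mathbb C^n$ with $x^*=0$, $f^*=0$ and $Y=Z=I-2\lambda$. It satisfies*

$$
\varphi(z):=\min_yf(y,z)=\tfrac12\sum_ja_j(1-a_j)|z_j|^2,\qquad f(z,z)\le3\varphi(z).
$$

*Proof.* Put $b_j=1-a_j$, and let $a$ and $b$ also denote the corresponding diagonal operators. In the variables $s=(y+z)/2$ and $v=(z-y)/2$, define $\|x\|_H^2=\sum_j(a_j|s_j|^2+b_j|v_j|^2)$, and take $\Sigma=\alpha H$.

For every $w\in\mathbb C^n$ we prescribe two triples, written in the variables $(y,z)$. The point $((I-2\lambda)w,w)$ receives the gradient $(0,abw)$, and the point $(w,(I-2\lambda)w)$ receives the gradient $(abw,0)$. In both cases the value is $\frac12\langle abw,w\rangle=\frac12\langle p,x\rangle$. For such values, the hypothesis of Lemma 2.2 becomes

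$$
2\alpha\,|\langle p,x'\rangle-\langle p',x\rangle|\le\alpha^2\|\Delta x\|_H^2-\|\Delta p-H\Delta x\|_{H^{-1}}^2 . \tag{5.2}
$$

It suffices to verify (5.2) in each complex coordinate, so we drop the index $j$. In the variables $(s,v)$, the two families are

$$
x=\big((b-ie)w,\ \pm(a+ie)w\big),\qquad p-Hx=\big(iaew,\ \mp ibew\big).
$$

Let $t=|e|\cot\theta$. By (5.1), $t\le a\le b$.

Consider two points of the same family, with parameters $w$ and $w'$. The left side of (5.2) is zero, and the right side is $\alpha^2(ab-t^2)|w-w'|^2\ge0$.

For points of different families, let $\xi=|w-w'|$ and $\xi'=|w+w'|$. The left side is

$$
8\alpha ab|e|\,|\operatorname{Im}(w\bar w')|\le4\alpha ab|e|\,\xi\xi',
$$

and the right side is $\alpha^2[a(b^2-t^2)\xi^2+b(a^2-t^2)\xi'^2]$. So it is enough that

$$
(b^2-t^2)(a^2-t^2)\ge\frac{4abt^2}{\cos^2\theta}.
$$

This holds because $b^2-t^2\ge1-2a\ge\frac12$, and $a^2-t^2\ge8at^2/\cos^2\theta$ by (5.1).

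The interpolant is $c$-quadratic with $H_0=(1-\alpha)H$. In the variables $(y,z)$, the diagonal blocks of $H$ equal $\frac14I$, and its least eigenvalue is $\frac12\min a_j$. Hence (A)–(C) hold with $L=(1+\alpha)/4$. The formulas for $Y$, $Z$ and $\varphi$ can be read from the data. Finally, $f(z,z)\le\frac{1+\alpha}2\sum a_j|z_j|^2\le3\varphi(z)$. ∎

We combine this lemma with two standard tools. One is the potential-theoretic lower bound for polynomial iterations with complex spectrum [7, 2]. The other is the concealment of an instance by a rotation [17, 20].

**THEOREM 5.2** (lower bound for arbitrary methods). *For every $c>1$ there is a constant $C$ with the following property. Let $\kappa$ be sufficiently large and let $k,N\ge0$. Then there is a dimension $n$ such that, for every randomized method on $\mathbb R^n\times\mathbb R^n$ that uses at most $k$ block minimizations and $N$ function values, there is a $c$-quadratic $f\in\mathcal F(\kappa,c)$ for which the output $\bar x$ satisfies*

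$$
\mathbb E f(\bar x)-f^*\ge\frac1{24}\big(1-C\kappa^{-\nu_0(c)}\big)^{2k}\big(f(0)-f^*\big)>0 .
$$

*Proof.* *The spectrum.* Let $\beta=1/\nu_0(c)=2-2\theta/\pi$ and $\tau=\cos^2\theta/64$. For large $\kappa$, define $\rho\in(0,1)$ by $\tau(1-\rho)^\beta\cos\theta=c/(2\kappa)$. Thus $\rho=1-C\kappa^{-\nu_0(c)}$. Put

$$
\lambda(\zeta)=\tau(1-\rho/\zeta)(1-\rho\zeta)^{\beta-1}.
$$

For $\zeta\in\mathbb T$, let $\omega=1-\rho\zeta$. Since $|1-\omega|\le1$, we have $|\arg\omega|\le\frac\pi2-\frac{|\omega|}2$. Hence

$$
|\lambda|=\tau|\omega|^\beta,\qquad |\arg\lambda|=(2-\beta)|\arg\omega|\le\theta\,(1-|\omega|/\pi).
$$

It follows that $c/(2\kappa)\le\operatorname{Re}\lambda\le2\tau|\omega|$. By convexity of the tangent, $\tan|\arg\lambda|\le(1-|\omega|/\pi)\tan\theta$. Since $(1-|\omega|/\pi)^2(1+|\omega|/4)\le1$, every value $\lambda(\zeta)$ satisfies (5.1).

Let $P$ be a polynomial of degree at most $k$ with $P(0)=1$. The function $\zeta^kP(\lambda(\zeta))$ is analytic near the closed disc and equals $\rho^k$ at $\zeta=\rho$. With the Poisson kernel $\pi_\rho(\zeta)=(1-\rho^2)/|1-\rho\zeta|^2$, this gives

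$$
\int_{\mathbb T}|P(\lambda)|^2\pi_\rho\ge\rho^{2k}.
$$

The integral is a positive definite quadratic form on the polynomials of degree at most $k$, and its Riemann sums converge to it. So for some $D$, the $D$th roots of unity $\zeta_j$ satisfy

$$
\frac1D\sum_j\pi_\rho(\zeta_j)\le2,\qquad \frac1D\sum_j\pi_\rho(\zeta_j)|P(\lambda(\zeta_j))|^2\ge\tfrac12\rho^{2k}\quad\text{for all such }P. \tag{5.3}
$$

*The instance.* Let $T=k+2N+1$, $m=2DT$ and $n=2Dm$. Identify $\mathbb R^n$ with the complex $D\times m$ matrices. Let the operator $\lambda$ multiply row $j$ by $\lambda(\zeta_j)$, and let $f_0$ and $\varphi$ be given by Lemma 5.1.

Let $w$ be a matrix supported on the first column, whose entries satisfy $a_j(1-a_j)|w_{j1}|^2=\pi_\rho(\zeta_j)/D$, where $a_j=\operatorname{Re}\lambda(\zeta_j)$. For a uniformly random orthogonal matrix $\Omega$, set

$$
f(y,z)=f_0(w+\Omega y,\ w+\Omega z).
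$$

Then $f^*=0$, and $0<f(0)\le3\varphi(w)\le3$. Both block solvers are the map

$$
z\mapsto\Omega^{-1}\big((I-2\lambda)\Omega z-2\lambda w\big).
$$

*The information.* We give the method $f_0$ and $w$, and reveal $\Omega$ gradually. For each vector $z$ that it submits, including the second block $\bar z$ of its output, we reveal $\Omega z$. For each block minimization we also reveal the answer, which is a value of $\Omega^{-1}$. Function values are then determined by what has been revealed.

At every stage, $\Omega^{-1}$ is known on a subspace $\mathcal K$. By invariance of the uniform distribution, $\Omega$ is conditionally a uniformly random isometry from $(\Omega^{-1}\mathcal K)^\perp$ onto $\mathcal K^\perp$. The image of a new unit direction can therefore be generated by projecting a fresh standard Gaussian matrix onto $\mathcal K^\perp$ and normalizing. At most $T$ such matrices are needed, and we draw all $T$ in advance.

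Let $\mathcal W\subset\mathbb C^m$ be the complex span of their rows. The matrices whose rows all lie in $\mathcal W$ form a $\lambda$-invariant subspace $\mathcal V$. By induction, after $l$ block minimizations we have

$$
\mathcal K\subset\mathcal V+\operatorname{span}\{\lambda w,\dots,\lambda^lw\}.
$$

Hence $w+\Omega\bar z\in P(\lambda)w+\mathcal V$ for a polynomial $P$ of degree at most $k$ with $P(0)=1$. Let $\mathbf e$ be the first unit vector of $\mathbb C^m$. By (5.3),

$$
f(\bar x)\ge\varphi(w+\Omega\bar z)\ge\tfrac14\rho^{2k}\operatorname{dist}(\mathbf e,\mathcal W)^2 .
$$

The subspace $\mathcal W$ is uniformly distributed and has dimension $m/2$, so the squared distance has mean $\frac12$. Thus $\mathbb Ef(\bar x)\ge\rho^{2k}/8$ on average over $\Omega$, and hence for some $\Omega$. Since $f(0)\le3$, the theorem follows. ∎

## 6. Concluding remarks

We have shown that extrapolation alone improves the exponent in the linear rate of alternating minimization whenever one block subproblem has a bounded condition number $c$. For stationary methods with an arbitrary bounded initial memory, the optimal dimension-free exponent is exactly $\nu(c)$ for every $c>1$. For general methods based on block minimizations and function values, we have proved only that the exponent lies between $\nu_0(c)$ and $\nu(c)$. This rules out the classical $\sqrt\kappa$ rate for every $c>1$. It also gives the order of the possible gain for large $c$, since

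$$
1-\nu(c)\sim\frac2{\pi\sqrt c},\qquad 1-\nu_0(c)\sim\frac4{\pi\sqrt c}.
$$

Whether an adaptive method can beat $\nu(c)$ remains open. Our estimates count block minimizations, and the fractional method as stated stores all past residuals, so it would be useful to know how little memory suffices. Constrained problems and problems with more than two blocks are not covered by our analysis.
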